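\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{Model checking for generalized linear models against nonlinear
multi-index alternatives: a minimax model-adaptive approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Dimension-reduction tests for a parametric
single-index regression are designed for departures that depend on a few linear
combinations of the predictors. We allow the indices to be unknown nonlinear
functions and determine how much of the gain from dimension reduction remains.
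With $p$ predictors, any number $q\le p$ of indices of smoothness $r>1$, and a
link of smoothness $s>0$, the minimax separation rate is $n^{-2s/(4s+d)}$, where
\[
d=\max\bigl[\,sp/r,\ \min\{p,\ p/r+\max(q,p/r)\}\bigr].
\]
The order is exact except on two boundaries in the parameter space, where the
bounds differ by a logarithmic factor. The index structure improves the exponent
if and only if $r>\max\{s,2,p/(p-q)\}$. One test, which does not use $q$, $s$ or
$r$, attains the rate with no loss in two of the four resulting zones, and with at
most an iterated logarithm inside the other two. It has a chi-square null limit
and rejects whenever the test of Guo and Zhu does. Its power guarantee needs only
a bounded conditional second moment. The test is a theoretical benchmark and is
not computationally efficient.

\medskip
\noindent{\bf Keywords:} Composite functions; minimax testing; model-adaptation;
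model checking; nonlinear dimension reduction.

\section{Introduction}

Let $Y$ be a real response and $X$ a vector of $p$ predictors. The model to be
checked is
\begin{equation}\label{null}
Y=g(\beta^\top X,\theta)+\epsilon,\qquad E(\epsilon\mid X)=0,
\end{equation}
with $g$ known and $\gamma=(\beta,\theta)\in\Gamma$ unknown. It covers the mean
structure of generalized linear models. We write
$g_\gamma(x)=g(\beta^\top x,\theta)$ and $m(x)=E(Y\mid X=x)$.

Local smoothing tests of (\ref{null}), such as those of H\"ardle and Mammen
(1993) and Zheng (1996), smooth the residuals over $\R^p$ and lose power quickly
as $p$ grows. Guo and Zhu (2014), in a paper later published as Guo, Wang and Zhu
(2016), smooth over estimated linear indices instead. Their statistic $T_n$ has a
standard normal null limit. Their main power result, Theorem~3, states that it is
consistent against fixed alternatives and has nontrivial power against
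\begin{equation}\label{lin}
m(x)=g_\gamma(x)+C_nG(B^\top x),\qquad C_n=n^{-1/2}h^{-1/4}.
\end{equation}
Here $h$ is the bandwidth, and both the $p\times q$ matrix $B$ and the function
$G$ are fixed. Tan, Zhu and Zhu (2018) carried the approach over to global
smoothing and reached $C_n=n^{-1/2}$, and Tan and Zhu (2019) let $p$ diverge.
Lavergne and Patilea (2008) and Takeishi (2026) search directly for a linear index
that reveals the lack of fit.

Power against a fixed $G$ gives no guarantee over a class of departures. Such
guarantees are the subject of minimax testing. Over a ball of $s$-smooth functions
of $p$ variables, the smallest detectable $L^2$ distance has order
$n^{-2s/(4s+p)}$. See Ingster and Suslina (2003), and, for regression under their
respective conditions, Horowitz and Spokoiny (2001) and Guerre and Lavergne
(2002). Sang, Lin and Zhu (2026) obtain rates under kernel source conditions. If
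the departure depended on $q$ known coordinates, $q$ would replace $p$.

A departure may, however, depend on few features of $X$ without depending on few
linear combinations. An $s$-smooth function of one unknown smooth score is an
example. In general its linear structural dimension is $p$, so a linear reduction
removes nothing. In the spirit of nonlinear sufficient dimension reduction (Lee,
Li and Chiaromonte 2013), we therefore study
\begin{equation}\label{alt}
m(x)=g_\gamma(x)+G\{\phi_1(x),\dots,\phi_q(x)\},
\end{equation}
where the link $G$ has smoothness $s$ and the indices $\phi_k$ have smoothness
$r$. All of them are unknown and may change with $n$. Estimation of such
composite functions has been studied by Juditsky, Lepski and Tsybakov (2009) in
the supremum norm, and by Baraud and Birg\'e (2014) and Schmidt-Hieber (2020) in
$L^2$. We have not found the testing rate for (\ref{alt}) in the literature. The
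nearest testing problem we found is the detection of a one-dimensional chirp with
an unknown smooth phase (Cand\`es, Charlton and Helgason 2008; Helgason 2008).

We extend the power theorem of Guo and Zhu from the fixed linear-index departures
(\ref{lin}) to the whole class (\ref{alt}), uniformly, and prove a matching lower
bound. Put
\begin{equation}\label{rate}
\kappa=p/r,\qquad d_*=\kappa+\max(q,\kappa),\qquad
d=\max\{s\kappa,\min(p,d_*)\},\qquad \rho_n=n^{-2s/(4s+d)}.
\end{equation}
The separation rate is $\rho_n$. In $L^2$ estimation the harder of the two layers
sets the rate. In testing the layers interact: for smooth indices the effective
dimension is the sum $q+p/r$. At the other extreme, if $r\le2$, then even a single
index gives the same exponent as an unrestricted $p$-variate departure.

Two arguments produce this result. For the upper bound we split $G\circ\phi$ into
scales. At each scale we search over the cheaper of the link and the index, and
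treat the other as a linear parameter. For the lower bound we perturb one index by
random affine functions on all dyadic cubes, and control the likelihood ratio by a
recursion over scales that loses only a constant.

Section~2 constructs the test. Section~3 gives its null limit, its power and the
lower bound. Section~4 compares exponents numerically, and Section~5 lists what
remains open. Conditions and proofs are in the Appendix.

\section{Nonlinear dimension-reduction test procedure}

The predictors take values in $\I=[0,1)^p$, with $p$ fixed and an unknown density
$\pi$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to
$L^2(\I)$ with Lebesgue measure. Euclidean and Frobenius norms are written
$|\cdot|$.

\subsection{Basic test construction}

With $\rho(m)=\inf_{\gamma\in\Gamma}\|m-g_\gamma\|$, the hypotheses are
\[
H_0:\ m=g_\gamma\text{ for some }\gamma\in\Gamma
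\qquad\text{versus}\qquad H_1:\ \rho(m)>0 .
\]
From an i.i.d.\ sample $(x_i,y_i)$, $i\le n$, take three disjoint parts
$I_1,I_2,I_3$ of size $n_0=\lfloor n/3\rfloor$. Compute an estimate
$\hat\gamma\in\Gamma$ from $I_1$, and put
$\hat\epsilon_i=y_i-g_{\hat\gamma}(x_i)$. Fix a sequence $a_n\to\infty$ with
$1\le a_n=O(\log\log n)$. Fix also $\sigma>0$ with $\sigma^2\ge4A^3$, where $A$ is
the bound in the conditions of the Appendix.

Section~2.3 defines a countable family of finite-dimensional spaces
$W_z\subset L^2(\I)$, depending on the data only through $\hat\gamma$. They have
costs $K_z>0$ such that
\begin{equation}\label{kraft}
\sum_z e^{-K_z}\le1 .
\end{equation}
Given an orthonormal basis $(e_k)$ of $W_z$, estimate a direction of departure
from $I_2$ by
\[
\hat F_z=\frac1{n_0}\sum_{i\in I_2}\hat\epsilon_i\sum_k e_k(x_i)e_k,
\qquad \hat w_z=\hat F_z/\|\hat F_z\|\quad(0/0=0).
\]
Let $b_z$ be the least odd integer not below $8(K_z+a_n)$. If $b_z\le n_0$, form
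$b_z$ disjoint blocks of size $\lfloor n_0/b_z\rfloor$ in $I_3$, and let $M_z$ be
the median of the block averages of $\hat\epsilon_i\hat w_z(x_i)$. Define
\begin{equation}\label{stat}
S_n=\max_{z:\,b_z\le n_0}\Bigl(\frac{\sqrt{n_0}\,M_z}{\sigma}-4\sqrt{b_z}\Bigr)_+^2,
\qquad T_n^*=T_n^2+S_n .
\end{equation}
By (\ref{kraft}) the maximum has finitely many terms; an empty maximum is zero.
The pilot $T_n$ is any statistic with a $N(0,1)$ null limit, for example that of
Guo and Zhu under their conditions. We reject when $T_n^*$ exceeds the upper
$\alpha$ quantile $c_\alpha$ of $\chi^2_1$.

\begin{remark}
The devices in (\ref{stat}) are known. Adding a term that vanishes under the null
is the power enhancement of Fan, Liao and Yao (2015). Testing over a weighted list
of linear spaces follows Baraud, Huet and Laurent (2003). Estimating a direction
on one subsample and testing it on another is used by Jankov\'a et al.\ (2020) and
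Kim and Ramdas (2024). For the median of means, see Lugosi and Mendelson (2019).
What is specific to our problem is the choice of the spaces $W_z$.
\end{remark}

\subsection{Coding of links and indices}

We use description lengths as costs, as in Barron and Cover (1991). A finite
nonempty string of integers $z=(z_1,\dots,z_k)$ has cost
$K_z=3\sum_i\log(2+|z_i|)$. Since $\sum_{i\in\mathbb Z}(2+|i|)^{-3}<1/2$,
inequality (\ref{kraft}) holds for the set of all strings.

A dyadic cube of level $j$ in $\R^l$ is a set $2^{-j}\{v+[0,1)^l\}$ with
$v\in\mathbb Z^l$. Let $\mathcal P^l_{j,\nu}$ consist of the functions on $\R^l$
that are polynomials of degree at most $\nu$ on each such cube. Their derivatives
are taken cube by cube. A \emph{coded function} is one of the form
\begin{equation}\label{code}
H(u)=\sum_{i=0}^j2^{-t_i}\sum_Q\sum_{|\alpha|\le\nu}
z_{i,Q,\alpha}\{2^i(u-u_Q)\}^\alpha\,1_Q(u).
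\end{equation}
Here $Q$ runs over the cubes of level $i$ in $[-M,M)^l$, $u_Q$ is the lower corner
of $Q$, and $M$, $t_i$ and $z_{i,Q,\alpha}$ are integers. The string of $H$ lists
$l,M,\nu,j$, then the $t_i$, then the coefficients. A \emph{coded map}
$\psi:\I\to\R^l$ has $l$ coded coordinates, and its string is $l$ followed by
theirs. The identity $\mathrm{id}$ is a coded map.

\subsection{Choice of the spaces}

Let $\gamma_1,\gamma_2,\dots$ list minimal $2^{-k}$-nets of $\Gamma$, for
$k=1,2,\dots$ in turn. An \emph{elementary space} has one of the forms
\begin{align*}
\mathcal A(\psi,k,\nu)&=\{P\circ\psi:\ P\in\mathcal P^l_{k,\nu}\},\\
\mathcal B(H,\psi,k,\nu)&=\Bigl\{\sum_{|\alpha|\le\nu}
\{(\partial^\alpha H)\circ\psi\}\,P_\alpha:\ P_\alpha\in\mathcal P^p_{k,\nu}\Bigr\},\\
\mathcal G(i)&=\operatorname{span}\{g_{\gamma_i},g_{\hat\gamma}\},
\end{align*}
where $\psi:\I\to\R^l$ and $H:\R^l\to\R$ are coded. These are finite-dimensional
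subspaces of $L^2(\I)$. In $\mathcal A$ the index is fixed and the link is free.
In $\mathcal B$ the link and a coarse index are fixed, and the fine part of the
index is free. The string of an elementary space lists its type and its arguments.

Given elementary spaces $V_1,\dots,V_k$ and $0\le k'<k$, let $z$ consist of $k,k'$
and their strings. Define the orthogonal difference
\begin{equation}\label{W}
W_z=(V_1+\dots+V_k)\ominus(V_1+\dots+V_{k'}).
\end{equation}
Such a string can be read from left to right in only one way. Strings not of this
form are discarded. The cost $K_z$ is at most an absolute constant times the sum
of the costs of the $V_i$. The purpose of (\ref{W}) is that a space of large
dimension, placed early in the list, does not pay for the search over the spaces
that follow it.

\section{Asymptotic properties}

Conditions 1)--3) of the Appendix are assumed throughout.

\subsection{Limiting null distribution}

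\begin{theorem}\label{thm1}
Under $H_0$ and Condition 4), $P(S_n=0)\to1$. Consequently
$T_n^*\Rightarrow\chi^2_1$.
\end{theorem}

The first convergence is uniform over any set of null distributions on which
Condition~4) holds uniformly.

\subsection{Power study}

Since $T_n^*\ge T_n^2$, the test keeps all the power of its pilot. The following
results hold whatever the pilot is. We begin with a fixed direction.

\begin{theorem}\label{thm2}
Let $m=g_\gamma+C_n\Delta$, where $\Delta\in L^2(\I)$ is fixed and
$\liminf\rho(m)/C_n>0$. If $nC_n^2/\log n\to\infty$, then $T_n^*\to\infty$ in
probability. In particular, the test is consistent against every fixed
alternative.
\end{theorem}

Thus the power tends to one under (\ref{lin}) when $h\log n\to0$ and the distance
from the null has order $C_n$.

For the uniform result, let $\mathcal H_l(s,L)$ be the set of functions
$F:\R^l\to[-L,L]$ with the following property. On every axis-parallel cube of side
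$t$, some polynomial of degree at most $\lfloor s\rfloor$ is uniformly within
$Lt^s$ of $F$. This is a H\"older ball for noninteger $s$ and a Zygmund ball for
integer $s$. Put
\[
\mathcal C(q,s,r,L)=\{G\circ\phi|_{\I}:\ G\in\mathcal H_q(s,L),\
\phi_1,\dots,\phi_q\in\mathcal H_p(r,L)\}.
\]
Let $\mathcal M(\rho)$ be the set of distributions that satisfy Conditions 1) and
2), have $\rho(m)\ge\rho$, and have $m-g_\gamma\in\mathcal C(q,s,r,L)$ for some
$\gamma\in\Gamma$. We fix $1\le q\le p$, $s>0$, $r>1$ and $L>0$, and use the
notation (\ref{rate}). The test does not depend on $q,s,r$ or $L$.

\begin{theorem}\label{thm3}
Let
\[
\ell_n=\begin{cases}
1,& s\kappa<d_*\le p,\\
\log n,& s\kappa=d_*<p,\\
(\log\log n)^{s/(4s+d)},&\text{otherwise.}
\end{cases}
\]
(i) For every $\eta>0$ there is $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal M(C\ell_n\rho_n)}P(T_n^*>c_\alpha)\ge1-\eta .
\]
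(ii) Exclude the case $s\kappa=d_*<p$, and let $\ell_n'\to\infty$ arbitrarily
slowly. A version of the test that uses $(q,s,r)$ satisfies Theorem~\ref{thm1} and
has power tending to one uniformly on $\mathcal M(\ell_n'\rho_n)$.
\end{theorem}

\begin{theorem}\label{thm4}
Put $\rho_n'=\rho_n(\log n)^{-s/(4s+p)}$ if $r=2$, $s<2$ and $q<p/2$, and
$\rho_n'=\rho_n$ otherwise. For every design density allowed by Condition~1) there
is a null distribution $P_0$ with the following property. For every $\eta>0$ there
is $c>0$ such that every sequence of tests with
$\limsup P_0(\mathrm{reject})\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal M(c\rho_n')}P(\mathrm{reject})\le\alpha+\eta .
\]
Both $P_0$ and the alternatives can be taken to have the given design density.
\end{theorem}

\begin{corollary}
The minimax separation rate against $\mathcal C(q,s,r,L)$ is $\rho_n$, except
possibly when $s\kappa=d_*<p$, or when $r=2$, $s<2$ and $q<p/2$. In those two
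cases it is within a factor $\log n$ of $\rho_n$.
\end{corollary}

\begin{remark}
Formula (\ref{rate}) has four zones.
\begin{center}
\begin{tabular}{cll}
\hline
Zone & Range & $d$\\ \hline
I & $q\ge p/r$ and $sp/r<q+p/r\le p$ & $q+p/r$\\
II & $q<p/r$ and $s<2\le r$ & $2p/r$\\
III & $sp/r\ge\min(p,d_*)$ & $sp/r$\\
IV & $s<r$ and $d_*>p$ & $p$\\ \hline
\end{tabular}
\end{center}
In zones I and II we have $\ell_n=1$. For ordinary smoothness classes, by
contrast, adaptation costs an iterated logarithm (Spokoiny 1996). If the structure
is ignored, the departure is a $p$-variate function of smoothness $\min(s,r)$,
which corresponds to the dimension $\max(p,s\kappa)$. Our $d$ is smaller than this
exactly when $r>\max\{s,2,p/(p-q)\}$.
\end{remark}

\begin{remark}
Linear indices, after a cutoff outside $\I$, have every smoothness $r$. For them
Theorem~\ref{thm3} gives the rate $n^{-2s/(4s+q)+o(1)}$, uniformly in $G$ and in
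$B$ with orthonormal columns. The proof of Theorem~\ref{thm4} uses only one
nonlinear index; the other $q-1$ are known. So one curved index already forces the
whole increase from $q$ to $d$.
\end{remark}

\section{Numerical comparison}

We report no simulations, because the search in (\ref{stat}) is far too large. The
table gives the exponent $a$ in the rate $n^{-a}$ for $p=8$, a dimension used in
the simulations of Guo and Zhu. The column ``No structure'' is the classical
testing exponent for smoothness $\min(s,r)$. The column ``Estimation'' is
$\min\{s/(2s+q),\,r'/(2r'+p)\}$ with $r'=r\min(s,1)$, the exponent for estimating
$G\circ\phi$ in $L^2$ (Baraud and Birg\'e 2014; Schmidt-Hieber 2020). The last
column is $2s/(4s+q)$.

\begin{center}
\begin{tabular}{ccccccc}
\hline
$(q,s,r)$ & Zone & $d$ & No structure & Estimation & Theorems \ref{thm3}, \ref{thm4}
& Known coordinates\\ \hline
$(2,2,8)$ & I & 3 & $1/4$ & $1/3$ & $4/11$ & $2/5$\\
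$(1,3/2,4)$ & II & 4 & $3/14$ & $1/4$ & $3/10$ & $3/7$\\
$(1,3,4)$ & III & 6 & $3/10$ & $1/4$ & $1/3$ & $6/13$\\
$(1,1,3/2)$ & IV & 8 & $1/6$ & $3/22$ & $1/6$ & $2/5$\\ \hline
\end{tabular}
\end{center}
In the first three rows the optimal testing rate is faster, by a power of $n$,
than both the classical testing rate and the estimation rate.

\section{Discussions}

The exponent is determined for all $q\le p$, $s>0$ and $r>1$. The logarithmic
factors on the two exceptional boundaries are not. Nor do we claim that the
iterated logarithm in Theorem~\ref{thm3}(i) is the least possible price of
adaptation in zones III and IV. At integer $r$, the exact order in
Theorem~\ref{thm4} refers to the Zygmund ball.

The test needs an upper bound on $A$. If none is available, one may let
$\sigma=\sigma_n\to\infty$ slowly. By Lemma~\ref{oracle}, this multiplies the
detectable distance by at most a constant times $\sigma_n$.

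The lower bound uses two-point errors, which the model allows.
Remark~\ref{gauss} extends it to independent standard normal errors when $d<4s$.
Finally, we do not know whether the rates in zones I and II can be attained in
polynomial time.

\appendix
\section*{Appendix. Proof of the theorems}
\setcounter{section}{1}

\subsection{Conditions}

Let $A\ge2$ be a constant.
\begin{itemize}
\item[1)] $X$ has a density $\pi$ on $\I$ with $1/A\le\pi\le A$.
\item[2)] $E(Y^2\mid X)\le A^2$ almost surely.
\item[3)] $\Gamma$ is a bounded subset of a Euclidean space. For all
$\gamma,\gamma'\in\Gamma$ and $x\in\I$, we have $|g_\gamma(x)|\le A-1$ and
$|g_\gamma(x)-g_{\gamma'}(x)|\le A|\gamma-\gamma'|$.
\item[4)] Under $H_0$, $\|g_{\hat\gamma}-m\|=O_p(n^{-1/2})$.
\end{itemize}

\begin{remark}
Condition 1) concerns the joint density of $X$, whereas Guo and Zhu bound the
density of $B^\top X$. On the other hand, no smoothness of $\pi$ or of the
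conditional variance is needed, and no linearity condition. Condition~4) holds for
least squares under the usual regularity assumptions. Under alternatives, nothing
is assumed about $\hat\gamma$.
\end{remark}

Constants $C,c>0$ may change from line to line. They may depend on
$p,q,s,r,L,A,\Gamma$ and on fixed auxiliary choices, but never on $n$, on a scale
index or on the particular alternative.

\subsection{Lemmas}

Lemmas \ref{mom}--\ref{comp} serve the upper bounds, and Lemmas
\ref{rad}--\ref{prior} the lower bound. Put
\[
f=m-g_{\hat\gamma},\qquad \mu_z=\langle f\pi,\hat w_z\rangle .
\]
Conditions 1)--3) give, for $i\notin I_1$ and $w\in L^2(\I)$,
\begin{equation}\label{var}
E\{\hat\epsilon_iw(x_i)\mid I_1\}=\langle f\pi,w\rangle,\qquad
E\{\hat\epsilon_i^2w(x_i)^2\mid I_1\}\le\sigma^2\|w\|^2 .
\end{equation}
In particular $\|f\pi\|\le\sigma$.

\begin{lemma}\label{mom}
With probability at least $1-e^{-a_n}$, we have
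$|M_z-\mu_z|\le3\sigma\sqrt{b_z/n_0}$ for all $z$ with $b_z\le n_0$.
\end{lemma}

\begin{proof}
Condition on $I_1$ and $I_2$. Each block average has mean $\mu_z$ and variance at
most $2\sigma^2b_z/n_0$. By Chebyshev's inequality it violates the stated bound
with probability at most $2/9<1/4$. If the median violates it, so do at least half
of the blocks. By Hoeffding's inequality this has probability at most
$e^{-b_z/8}\le e^{-K_z-a_n}$. Sum over $z$ and use (\ref{kraft}).
\end{proof}

\begin{lemma}\label{oracle}
Let $m=g_\gamma+\Delta$. Let $U_1,\dots,U_k$ be nonrandom spaces with
$\dim U_i\le D_i$, where $U_i$ is a sum of elementary spaces of total cost at most
$K_i$. Put
\[
\bar K_i=a_n+K_1+\dots+K_i,\qquad
\Sigma=\sum_{i=1}^k\Bigl(\sqrt{D_i\bar K_i}+\bar K_i\Bigr).
\]
There is $C$, depending only on $A$ and $\Gamma$, with the following property. If
$\lambda\ge1$ and
\begin{equation}\label{orc}
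\rho(m)^2\ge C\lambda^2\sigma^2
\Bigl\{\dist^2(\Delta,U_1+\dots+U_k)+\frac{\Sigma+\log n}{n}\Bigr\},
\end{equation}
then $P(S_n\ge a_n)\ge1-2\lambda^{-2}-e^{-a_n}$.
\end{lemma}

\begin{proof}
Condition on $I_1$. Some $\gamma_j$ with $\log j\le C\log n$ is within $1/n$ of
$\gamma$. Append $U_{k+1}=\mathcal G(j)$, which has dimension at most 2 and cost
at most $C\log n$. Let $v$ be the projection of $f$ on $V=U_1+\dots+U_{k+1}$.
Since $\|f\|\ge\rho(m)$, condition (\ref{orc}) gives
\[
\|f-v\|\le\dist(\Delta,U_1+\dots+U_k)+A/n\le\|f\|/(2A^2).
\]
Hence
$\langle f\pi,v\rangle\ge\|f\|^2/A-A\|f\|\,\|f-v\|\ge\|f\|^2/(2A)$. As
$\|v\|\le\|f\|$, the projection of $f\pi$ on $V$ has norm at least $\rho(m)/(2A)$.

The space $V$ is the orthogonal sum of the $k+1$ spaces
$(U_1+\dots+U_i)\ominus(U_1+\dots+U_{i-1})$. Each is a space $W_z$. For $i\le k$
it has dimension at most $D_i$ and $b_z\le C\bar K_i$. The last has dimension at
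most 2 and $b_z\le C(\bar K_k+\log n)$. Let $F_z$ be the projection of $f\pi$ on
$W_z$. By Pythagoras' theorem and (\ref{orc}), one of these spaces, of dimension
$D$ say, satisfies
\begin{equation}\label{pigeon}
\|F_z\|^2\ge1024\lambda^2\sigma^2\bigl(\sqrt{Db_z}+b_z\bigr)/n_0 .
\end{equation}
This $z$ depends only on $I_1$. Since $\|F_z\|\le\sigma$, it has $b_z\le n_0$.

By (\ref{var}) and Markov's inequality, with probability at least
$1-2\lambda^{-2}$,
\[
\|\hat F_z-F_z\|\le\lambda\sigma\sqrt{D/n_0},\qquad
|\langle\hat F_z-F_z,F_z\rangle|\le\lambda\sigma\|F_z\|/\sqrt{n_0}\le\|F_z\|^2/2 .
\]
On this event, (\ref{pigeon}) yields
\[
\mu_z=\frac{\langle F_z,\hat F_z\rangle}{\|\hat F_z\|}
\ge\frac14\min\Bigl\{\|F_z\|,\ \frac{\|F_z\|^2}{\lambda\sigma\sqrt{D/n_0}}\Bigr\}
\ge8\sigma\sqrt{b_z/n_0}.
\]
If the event of Lemma~\ref{mom} also holds, then $S_n\ge b_z\ge a_n$.
\end{proof}

The next lemma is a form of the classical coding of smooth functions by Kolmogorov
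and Tikhomirov (1959). For $H\in\mathcal P^l_{j,\nu}$, let $H[u]$ be the polynomial
that agrees with $H$ on the cube of level $j$ containing $u$.

\begin{lemma}\label{coded}
Let $F\in\mathcal H_l(s,L)$, and fix a positive integer $M$. There are coded
functions $F_j\in\mathcal P^l_{j,\lfloor s\rfloor}$, $j\ge0$, of cost at most
$C2^{jl}$, with the following property. Put $F_{-1}=0$. If $u,u'\in[-M,M)^l$ are
within $R2^{-j}$ of $v\in\R^l$, then
\begin{equation}\label{loc}
|F(v)-F_j[u](v)|\le C_R2^{-js},\qquad
\bigl|\nabla(F_j[u]-F_{j-1}[u'])(v)\bigr|\le C_R2^{j(1-s)}.
\end{equation}
\end{lemma}

\begin{proof}
For a cube $Q\subset[-M,M)^l$ of level $j$, let $P_Q$ be a polynomial within
$L2^{-js}$ of $F$ on $Q$. Expand $P_Q-F_{j-1}$ on $Q$ in the monomials of
(\ref{code}), and round its coefficients to multiples of $2^{-\lceil js\rceil}$.
Add the result to $F_{j-1}$ to obtain $F_j$. Then $|F_j-P_Q|\le C2^{-js}$ on $Q$,
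whatever $F_{j-1}$ was, and so $|F-F_j|\le C2^{-js}$ there.

It follows that $|P_Q-F_{j-1}|\le C2^{-js}$ on $Q$. All norms on polynomials of a
given degree are equivalent, so the integers $z_{j,Q,\alpha}$ are bounded. The
cost of $F_j$ is therefore at most
$C\sum_{i\le j}\{2^{il}+\log(2+i)\}\le C2^{jl}$.

Now let $Q$ contain $u$, and let $P$ approximate $F$ on the concentric cube of
side $(2R+1)2^{-j}$. The polynomial $F_j[u]-P$ is $O(2^{-js})$ on $Q$, hence also
on the larger cube. This gives the first bound. Applied at levels $j$ and $j-1$,
it shows that $F_j[u]-F_{j-1}[u']$ is $O(2^{-js})$ on the ball of radius $2^{-j}$
about $v$; for $j=0$ use $|F|\le L$. Equivalence of norms gives the second bound.
\end{proof}

\begin{lemma}\label{comp}
Let $\Delta\in\mathcal C(q,s,r,L)$, let $J\ge1$ be an integer, and put
$\nu=\lceil\max(s,r)\rceil^2$.

(a) If $k=\lceil J\max(1,s/r)\rceil$, then
$\dist\{\Delta,\mathcal A(\mathrm{id},k,\nu)\}\le C2^{-Js}$.

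(b) Fix $s'>1$. For $0\le j\le J$ put
\[
\delta_j=2^{-J\max(s,s')+j(s'-1)},\qquad \Lambda_j=\delta_j^{-\kappa},\qquad
R_j=2^{j\max(q,\kappa)}.
\]
There are nonrandom spaces $U_0,\dots,U_J$, each a sum of at most two elementary
spaces, with
\[
\dim U_j\le C\max(\Lambda_j,R_j),\qquad
\operatorname{cost}(U_j)\le C\{\min(\Lambda_j,R_j)+\log(J+1)\}.
\]
The distance from $\Delta$ to $U_0+\dots+U_J$ is at most $C2^{-Js}$ if $s'\ne s$,
and at most $CJ2^{-Js}$ if $s'=s$.
\end{lemma}

\begin{proof}
Write $\Delta=G\circ\phi$. Applying Lemma~\ref{coded} to each coordinate of $\phi$
gives coded maps $\phi^{(k)}$ of level $k$ and cost at most $C2^{kp}$, with
$|\phi-\phi^{(k)}|\le C2^{-kr}$ on $\I$. These maps and $\phi$ take values in a
fixed box $[-M,M)^q$. Let $G_j$ be the coded approximations of $G$ on that box.

(a) Let $Q\subset\I$ have level $k$, and take $x_0\in Q$. Summing the second bound
in (\ref{loc}) over levels gives
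$|\nabla\phi^{(k)}|\le C\sum_j2^{j(1-r)}\le C$ on $Q$. So $\phi$ and $\phi^{(k)}$
stay within $C2^{-k}$ of $\phi(x_0)$ on $Q$. With $T=G_k[\phi(x_0)]$, the two
bounds in (\ref{loc}) give, on $Q$,
\[
|G\circ\phi-T\circ\phi^{(k)}|\le C2^{-ks}+C2^{-kr}\sum_{j\le k}2^{j(1-s)}
\le C2^{-k\min(s,r)}\le C2^{-Js}.
\]
For $s\le1$ the middle step uses $r>1$. On $Q$, the function $T\circ\phi^{(k)}$ is
a polynomial of degree at most $\nu$.

(b) Note that $\delta_j\le2^{-J}$. Put $k_j=\lceil r^{-1}\log_2(1/\delta_j)\rceil$,
and define a coarse and a fine index by
\[
\psi_j=\phi^{(\lceil j/r\rceil)},\qquad \bar\psi_j=\phi^{(k_j)} .
\]
They are within $C2^{-j}$ and $C\delta_j$ of $\phi$. Their costs are at most
$C2^{j\kappa}$ and $C\Lambda_j$. Let $T_{j,x}=G_j[\psi_j(x)]$ and $T_{-1,x}=0$, and
put
\[
u_j(x)=(T_{j,x}-T_{j-1,x})\{\bar\psi_j(x)\}.
\]
By the first bound in (\ref{loc}),
$\Delta(x)=\sum_{j\le J}(T_{j,x}-T_{j-1,x})\{\phi(x)\}+O(2^{-Js})$. By the second,
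\[
\Bigl|\Delta-\sum_{j\le J}u_j\Bigr|\le C2^{-Js}+C\sum_{j\le J}2^{j(1-s)}\delta_j
=C2^{-Js}+C2^{-J\max(s,s')}\sum_{j\le J}2^{j(s'-s)} .
\]
This is the stated error.

It remains to place $u_j$ in a suitable space. For $i\in\{j-1,j\}$ with $i\ge0$,
the function $x\mapsto T_{i,x}\{\bar\psi_j(x)\}$ can be read in two ways.

First, it equals $P(\psi_i,\bar\psi_j)$, where $P(u,v)=G_i[u](v)$ belongs to
$\mathcal P^{2q}_{i,\nu}$. So it lies in $\mathcal A\{(\psi_i,\bar\psi_j),i,\nu\}$.
The range of $(\psi_i,\bar\psi_j)$ is within $C2^{-j}$ of a bounded part of the
diagonal of $\R^q\times\R^q$, and so meets at most $C2^{jq}$ cubes of level $i$.
This space has dimension at most $CR_j$ and cost at most $C\Lambda_j$.

Second, by Taylor's formula for polynomials it equals
\[
\sum_{|\alpha|\le\lfloor s\rfloor}\{(\partial^\alpha G_i)\circ\psi_i\}\,
(\bar\psi_j-\psi_i)^\alpha/\alpha! .
\]
So it lies in $\mathcal B(G_i,\psi_i,k_j,\nu)$. This space has dimension at most
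$C\Lambda_j$ and cost at most $CR_j+3\log(2+k_j)$.

Use the first reading if $\Lambda_j\le R_j$, and the second otherwise.
\end{proof}

\begin{lemma}\label{rad}
Let $y_1,\dots,y_k$ be vectors in a Euclidean space whose Gram matrix has operator
norm at most $1/4$. If the $\zeta_i$ are independent uniform signs, then
$E\exp(|\sum_i\zeta_iy_i|^2)\le\exp(2\sum_i|y_i|^2)$.
\end{lemma}

\begin{proof}
Let $\mathbf g$ be an independent standard normal vector, and let $\lambda_i$ be
the eigenvalues of the Gram matrix. The left side equals
\[
E\exp\Bigl(\sqrt2\sum_i\zeta_i\,\mathbf g^\top y_i\Bigr)
\le E\exp\Bigl\{\sum_i(\mathbf g^\top y_i)^2\Bigr\}
=\prod_i(1-2\lambda_i)^{-1/2}\le\exp\Bigl(2\sum_i\lambda_i\Bigr).\qedhere
\]
\end{proof}

Let $\D_i$ be the set of cubes $2^{-i}\{v+[0,1)^p\}$ in $\I$. Two cubes of $\D_i$
are \emph{neighbours} if their vectors $v$ differ by at most one in every
coordinate. The \emph{colour} of a cube is $v$ modulo 3. There are at most $3^p$
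colours, and distinct cubes of one colour have no common neighbour. The next proof
combines colours with H\"older's inequality, as in Janson (2004).

\begin{lemma}\label{tree}
Let $\ba_P$, $P\in\D_0\cup\dots\cup\D_j$, be independent, and let $\F_i$ be
generated by those of level at most $i$. For $Q\in\D_j$, let $S_Q\ge0$ be a
function of these variables. Suppose that at each level $i$ it involves only the
neighbours of the cube of $\D_i$ that contains $Q$. Suppose also that, for
constants $\beta_i$,
\[
\sum_{Q\subset P}E(S_Q\mid\F_i)\le\beta_i\quad(P\in\D_i,\ 0\le i\le j),
\qquad 3^pe\sum_{i=0}^j\beta_i\le1 .
\]
Then $E\exp(\sum_QS_Q)\le\exp(e\beta_0)$.
\end{lemma}

\begin{proof}
Let $N_{i,P}=\sum_{Q\subset P}E(S_Q\mid\F_i)$ and $N_i=\sum_{P\in\D_i}N_{i,P}$.
Then $(N_i)$ is a martingale with $N_j=\sum_QS_Q$ and $N_0\le\beta_0$. Given
$\F_{i-1}$, the variables $N_{i,P}$ of one colour are independent. Let
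$1\le\lambda\le e$. H\"older's inequality over the colours, and $e^y\le1+y+y^2$
on $[0,1]$, give
\[
E(e^{\lambda N_i}\mid\F_{i-1})
\le\prod_{P\in\D_i}\bigl\{E(e^{3^p\lambda N_{i,P}}\mid\F_{i-1})\bigr\}^{3^{-p}}
\le\exp\{\lambda(1+3^pe\beta_i)N_{i-1}\}.
\]
Start from $\lambda=1$ at $i=j$ and iterate down to $i=1$. The multiplier never
exceeds $\prod_i(1+3^pe\beta_i)\le e$.
\end{proof}

The last lemma builds the least favourable prior. The second moment method and the
bumps with random signs are due to Ingster; see Ingster and Suslina (2003).
Randomizing at every scale to make overlaps unlikely is related in spirit to the
priors on paths of Arias-Castro et al.\ (2008).

\begin{lemma}\label{prior}
For every $\eta>0$ there is $c>0$ such that, for all large $n$, there is a random
$\Delta\in\mathcal C(q,s,r,L)$ with
\[
c\rho_n'\le\|\Delta\|\le\sup|\Delta|\le C\rho_n',\qquad
E\exp\Bigl(n\int_\I\Delta\Delta'\pi\Bigr)\le1+\eta ,
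\]
where $\Delta'$ is an independent copy of $\Delta$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,1)$ be a small constant. In this proof, constants do not depend
on $\delta$ until it is fixed at the end.

We use the following criterion. Suppose that $F=\sum_{j\ge0}F^j$, where the $F^j$
are smooth and $|\partial^\alpha F^j|\le M2^{j(|\alpha|-s)}$ for
$|\alpha|\le\lfloor s\rfloor+1$. Then $F\in\mathcal H_l(s,CM)$. Indeed, on a cube
of side $t$, replace $F^j$ by its Taylor polynomial if $2^jt\le1$ and by zero
otherwise. The errors form two geometric series with sum at most $CMt^s$.

\medskip
\emph{Step 1: the case $d=s\kappa$.} Here $\rho_n'=n^{-2r/(4r+p)}$. Choose $k$
with $2^{-kr}\asymp\rho_n'$, and a nonzero $\omega\in C_c^\infty((0,1)^p)$. With
independent uniform signs $\xi_v$, let
\[
G(u)=\delta\sin u_1,\qquad
\phi_1(x)=\delta2^{-kr}\sum_v\xi_v\,\omega(2^kx-v),\qquad \phi_2=\dots=\phi_q=0 .
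\]
For small $\delta$ the criterion gives
$\Delta=G\circ\phi\in\mathcal C(q,s,r,L)$. Both norms of $\Delta$ have order
$\delta^2\rho_n'$. Since the sine is odd, $\Delta$ is a sum of $2^{kp}$ disjoint
bumps with independent signs. From $\cosh y\le e^{y^2/2}$, the expectation in the
lemma is at most $\exp(C\delta^8n^22^{-k(4r+p)})\le\exp(C\delta^8)$.

From now on $d=\min(p,d_*)>s\kappa$.

\medskip
\emph{Step 2: the prior.} Choose an integer $J$ such that $h=2^{-Jr}$ satisfies
$h^s\asymp\rho_n'$, and put $t=n\delta^2h^{2s}$. Then
\begin{equation}\label{tsize}
t^2\le C\delta^4\min(h^{-p},h^{-d_*}),\qquad h^{-\kappa}=2^{Jp}.
\end{equation}
If $r=2$ and $q<p/2$, then $s<2$, and the definition of $\rho_n'$ gives the
stronger bound $t^2\le C\delta^4h^{-p}/(J+1)$.

Let $N=4p$. We define vector functions $\bv,\bv^*$ on $\R^q$ with
\begin{equation}\label{anti}
\bv=h^N\partial_1^N\bv^*,\qquad |\bv|\le1,\qquad|\bv^*|\le1,
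\end{equation}
and an integer $q'$, as follows.
\begin{itemize}
\item \emph{Case A: $q\ge\kappa$.} Put $q'=q$. Take a nonzero
$\omega\in C_c^\infty((0,1)^q)$ with $|\omega|\le1$ and $|\partial_1^N\omega|\le1$.
Let $\bv^*(u)$ have the coordinates $\omega(u/h-k)$, for $k\in\mathbb Z^q$ with
$\max_i|k_i|\le2/h$. These have disjoint supports.
\item \emph{Case B: $q<\kappa$.} Put $q'=0$ and $\bv(u)=\bv^*(u)=\cos(u_1/h)$.
\end{itemize}
The link is $G=\delta h^s\xi^\top\bv$, where $\xi$ has independent uniform signs as
coordinates.

Take $\chi\in C_c^\infty((-1,2)^p)$ equal to 1 on $[0,1]^p$. For
$P=2^{-j}\{v+[0,1)^p\}$ write $x_P=2^jx-v$. Let the vectors $\ba_P\in\R^{p+1}$ be
i.i.d.\ with a smooth compactly supported density, and independent of $\xi$. Put
\[
\psi(x)=c_0\sum_{j=0}^J2^{-jr}\sum_{P\in\D_j}\chi(x_P)\,\ba_P^\top(1,x_P),
\qquad \phi(x)=(x_1+\psi(x),x_2,\dots,x_q).
\]
Because $r>1$, we can fix $c_0>0$, independently of $J$, so that $|\psi|\le1/4$ and
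$|\nabla\psi|\le1/2$ always. Let $\Delta=G\circ\phi$.

By the criterion, the coordinates of $c_1\chi\phi$ lie in $\mathcal H_p(r,L)$ for
a small fixed $c_1$, and $G(\cdot/c_1)\in\mathcal H_q(s,L)$ for small $\delta$.
Their composition is $\Delta$ on $\I$, so $\Delta\in\mathcal C(q,s,r,L)$. Clearly
$|\Delta|\le\delta h^s$. The substitution $x_1\mapsto x_1+\psi(x)$ has derivative
in $[1/2,3/2]$, and the image of $[0,1)$ contains $(1/4,3/4)$. Hence
$\|\Delta\|\ge c\delta h^s$.

Fix the index $\phi'$ of the independent copy. All bounds below are uniform in
$\phi'$. We have
\[
n\int_\I\Delta\Delta'\pi=t\,\xi^\top Z\xi',\qquad
Z=\int_\I\bv\{\phi(x)\}\,\bv\{\phi'(x)\}^\top\pi(x)\,dx .
\]
The kernel $K'(x,y)=\bv\{\phi'(x)\}^\top\bv\{\phi'(y)\}$ satisfies
\begin{equation}\label{slab}
\int_{y\in\I,\ |y-x|\le R}|K'(x,y)|\,dy\le Ch^{q'}R^{p-q'}\qquad(R>0).
\end{equation}
This is immediate in Case B. In Case A, $K'(x,y)\ne0$ forces
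$|\phi_k'(x)-\phi_k'(y)|\le h$ for all $k\le q$. This confines $y_2,\dots,y_q$ to
intervals of length $2h$. Given the other coordinates, it confines $y_1$ to an
interval of length $4h$.

\medskip
\emph{Step 3: averaging over the links.} Define the convex function
\[
\Psi(Z)=\exp(t^2|Z|^2)\ \text{ in Case A},\qquad
\Psi(Z)=\cosh(tZ)\ \text{ in Case B}.
\]
We claim that $E_{\xi,\xi'}\exp(t\xi^\top Z\xi')\le\Psi(Z)$. In Case B this is an
equality. In Case A, disjointness of the supports gives
$\int_\I(y^\top\bv\circ\phi)^2\le Ch^q|y|^2$ for every vector $y$, and likewise for
$\phi'$. So $Z$ has operator norm at most $Ch^q$. Since $d_*\le2q$, (\ref{tsize})
gives $th^q\le C\delta^2$. Now
$E_\xi\exp(t\xi^\top Z\xi')\le\exp(t^2|Z\xi'|^2/2)$, and the claim follows from
Lemma~\ref{rad} applied to the columns of $tZ/\sqrt2$. It remains to bound
$E\Psi(Z)$.

\medskip
\emph{Step 4: integration by parts.} Let $\F_j$ be generated by the $\ba_P$ of
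level at most $j$, with $\F_{-1}$ trivial. Put
\[
\bv_j(x)=E[\bv\{\phi(x)\}\mid\F_j],\qquad
\tau_j=2^{-(J-j)rN},\qquad h_i=h2^{i(r-1)} .
\]
First,
\begin{equation}\label{mean}
|\bv_j(x)|\le C\tau_j\qquad(-1\le j\le J).
\end{equation}
This is trivial for $j=J$. For $j<J$, let $P\in\D_{j+1}$ contain $x$. Then
$\phi_1(x)$ is affine in the first coordinate of $\ba_P$, with slope
$c_02^{-(j+1)r}$. Use (\ref{anti}) and integrate by parts $N$ times in that
coordinate. This gives the bound $C(h2^{jr})^N=C\tau_j$.

Second, let $0\le i<j$, and let $x\ne y$ lie in one cube of $\D_j$. Then
\begin{equation}\label{cov}
\bigl|E\{\bv_j(x)^\top\bv_j(y)\mid\F_i\}\bigr|\le C(h_i/|x-y|)^N .
\end{equation}
To see this, write the conditional expectation as
$E[\bv\{\phi(x)\}^\top\bv\{\tilde\phi(y)\}\mid\F_i]$. Here $\tilde\phi$ shares the
coefficients of $\phi$ up to level $j$ and has independent ones above it. Let
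$P\in\D_{i+1}$ contain $x$ and $y$, and fix all coefficients except $\ba_P$. Put
$u=(y-x)/|y-x|$ and $\mathbf e=(-u^\top x_P,u)$, so that $|\mathbf e|\le C$. Moving
$\ba_P$ in the direction $\mathbf e$ leaves $\phi(x)$ unchanged. It moves
$\tilde\phi_1(y)$ at the speed $c_02^{-(i+1)(r-1)}|x-y|$. Thus $N$ integrations by
parts in this direction, with (\ref{anti}), prove (\ref{cov}).

For $Q\in\D_j$ define
$Z_Q=\int_Q\bv_j(x)\,\bv\{\phi'(x)\}^\top\pi(x)\,dx$. Then
\[
|Z_Q|^2=\int_Q\int_Q\bv_j(x)^\top\bv_j(y)\,K'(x,y)\,\pi(x)\pi(y)\,dx\,dy .
\]
We claim that
\begin{equation}\label{key}
E(|Z_Q|^2\mid\F_i)\le C\tau_j2^{-jp}h^{q'}h_i^{p-q'}\qquad(0\le i\le j).
\end{equation}
Let $i<j$. By (\ref{mean}), the left side of (\ref{cov}) is also at most
$C\tau_j^2$. Taking a geometric mean, it is at most
$C\tau_j\min(1,h_i/|x-y|)^{2p}$. Sum (\ref{slab}) over the ball $|x-y|\le h_i$ and
the dyadic shells around it to obtain (\ref{key}). For $i=j$, (\ref{mean}) and
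(\ref{slab}) give $|Z_Q|^2\le C\tau_j^22^{-jp}h^{q'}2^{-j(p-q')}$. This implies
(\ref{key}), because $2^{-j}=2^{(J-j)r}h_j$ and $\tau_j2^{(J-j)rp}\le1$.

\medskip
\emph{Step 5: reduction to a sum of squares.} For $0\le j\le J$ and a colour $l$,
let $Z_{j,l}$ be the sum of $Z_Q-E(Z_Q\mid\F_{j-1})$ over the cubes $Q\in\D_j$ of
colour $l$. Then $Z=EZ+\sum_{j,l}Z_{j,l}$. Give $Z_{j,l}$ the weight
$w_j=3^{-p}2^{j-J-2}$. These weights sum to less than $1/2$, and we give the rest
to $EZ$. Since $\Psi$ is convex and increases with $|Z|$,
\begin{equation}\label{convex}
E\Psi(Z)\le\max\Bigl\{\Psi(2EZ),\ \max_{j,l}E\Psi(Z_{j,l}/w_j)\Bigr\}.
\end{equation}
By (\ref{mean}) and (\ref{tsize}), $t|EZ|\le Ch^{N-p/2}\to0$. So $\Psi(2EZ)\to1$.

Given $\F_{j-1}$, the $Z_Q$ of one colour are independent. Symmetrization with
independent signs $\zeta_Q$, followed by averaging over these signs, gives
\begin{equation}\label{sym}
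E\Psi(Z_{j,l}/w_j)
\le E\Psi\Bigl(\frac2{w_j}\sum_{Q\text{ of colour }l}\zeta_QZ_Q\Bigr)
\le E\exp\Bigl(\frac{8t^2}{w_j^2}\sum_{Q\in\D_j}|Z_Q|^2\Bigr).
\end{equation}
In Case B the second inequality follows from $\cosh y\le e^{y^2/2}$. In Case A it
is Lemma~\ref{rad}, whose hypothesis we now check. Let $y$ be a function equal to
the constant $y_Q$ on each $Q\in\D_j$. By (\ref{mean}), and by (\ref{slab}) with
$R=\sqrt p$,
\[
\Bigl|\sum_Qy_QZ_Q\Bigr|^2
\le C\tau_j^2\int_\I\int_\I\frac{y(x)^2+y(x')^2}2\,|K'(x,x')|\,dx\,dx'
\le C\tau_j^2h^q2^{-jp}\sum_Qy_Q^2 .
\]
So the Gram matrix of the $2tZ_Q/w_j$ has norm at most
\[
Ct^2h^q2^{-Jp}\,2^{(J-j)(2+p-2rN)}\le C\delta^4,
\]
where we used (\ref{tsize}) with $d_*=q+\kappa$. This is below $1/4$ for small
$\delta$.

\medskip
\emph{Step 6: recursion over scales.} Apply Lemma~\ref{tree} to
$S_Q=8t^2w_j^{-2}|Z_Q|^2$. Its dependence assumption holds by the support of
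$\chi$. By (\ref{key}) and $4^{J-j}\tau_j\le1$, we may take
\[
\beta_i=Ct^2h^p2^{i\vartheta},\qquad \vartheta=(r-1)(p-q')-p .
\]
In every case $\sum_{i\le J}\beta_i\le C\delta^4$:
\begin{itemize}
\item If $\vartheta<0$, the series is geometric and $t^2h^p\le C\delta^4$.
\item In Case A with $\vartheta\ge0$, we have $q<p$ and
$t^2\le C\delta^4h^{-q}2^{Jp}$. The sum is at most $C\delta^4(J+1)2^{-J(p-q)}$.
\item In Case B, $\vartheta=p(r-2)$. If $r>2$, the sum is at most
$Ct^2h^p2^{Jp(r-2)}=Ct^22^{-2Jp}\le C\delta^4$, because $d_*=2\kappa$.
\item In Case B with $r=2$, the sum is $Ct^2h^p(J+1)$. Use the bound stated after
(\ref{tsize}).
\end{itemize}
For small $\delta$, Lemma~\ref{tree} bounds (\ref{sym}) by $\exp(C\delta^4)$,
uniformly in $j$ and $l$. Fix $\delta$ so that this is at most $1+\eta$. Then
(\ref{convex}) and Step~3 complete the proof.
\end{proof}

\subsection{Proofs of the theorems}

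\begin{proof}[Proof of Theorem \ref{thm1}]
Under $H_0$ we have $\sup_z|\mu_z|\le A\|f\|=O_p(n^{-1/2})$. With probability
tending to one, this is at most $\sigma\sqrt{a_n/n_0}\le\sigma\sqrt{b_z/n_0}$. On
that event and the event of Lemma~\ref{mom}, every $M_z$ is at most
$4\sigma\sqrt{b_z/n_0}$. Hence $S_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $\lambda$, and apply Lemma~\ref{oracle} to $C_n\Delta$ with the single space
$U_1=\mathcal A(\mathrm{id},k,0)$. Dyadic step functions are dense in $L^2(\I)$.
So a large fixed $k$ makes the distance term in (\ref{orc}) contribute at most
$\rho(m)^2/2$ for large $n$. The other term is $O(n^{-1}\log n)=o(C_n^2)$. Thus
$\liminf P(S_n\ge a_n)\ge1-2\lambda^{-2}$, and $\lambda$ is arbitrary. For a fixed
alternative, take $C_n=1$ and $\Delta=m-g_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Fix $\lambda\ge1$ with $2\lambda^{-2}\le\eta$. By Lemma~\ref{oracle}, it is
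enough to find spaces for which the squared distance and $\Sigma/n$ are both
$O(\ell_n^2\rho_n^2)$. The term $n^{-1}\log n$ is of smaller order. In all cases
we take $J\asymp\log n$. Put $\bar a=a_n+\log(J+1)=O(\log\log n)$.

We first bound $\Sigma$ for the spaces of Lemma~\ref{comp}(b). Put
\[
D_j=\max(\Lambda_j,R_j),\qquad K_j'=\min(\Lambda_j,R_j)+\bar a,
\]
and list the spaces in order of decreasing $D_j$. The sequence $\Lambda_j$
decreases geometrically and $R_j$ increases geometrically. This has two
consequences. First,
\[
\sum_{j:\,D_j\le x}\sqrt{D_j}\le C\sqrt x\qquad(x>0).
\]
Second, $\min(\Lambda_i,R_i)\le D_j$ for all $i$ and $j$: compare the values of $R$
if $j\ge i$, and those of $\Lambda$ if $j\le i$. Also
$\bar a\le2^{J\kappa}\le D_j$ for large $n$, so $K_i'\le2D_j$. The cumulative cost
at $U_j$, including $a_n$, is at most $C\sum_{i:D_i\ge D_j}K_i'$. Therefore
\begin{equation}\label{Sig}
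\Sigma\le C\sum_j\sum_{i:\,D_i\ge D_j}\sqrt{D_jK_i'}
\le C\sum_i\sqrt{D_iK_i'}
\le C\sum_{i=0}^J\sqrt{\Lambda_iR_i}+C\sqrt{\bar a\max(\Lambda_0,R_J)} .
\end{equation}
Here
\[
\Lambda_iR_i=2^{J\kappa\max(s,s')+i(d_*-s'\kappa)},\qquad
\Lambda_0=2^{J\kappa\max(s,s')},\qquad R_J=2^{J(d_*-\kappa)} .
\]
Note that $d_*/\kappa\ge2$. There are four cases.

\emph{Case 1: $s\kappa<d_*\le p$.} Then $d=d_*$. Choose $s'$ with
$\max(s,1)<s'<d/\kappa$. The last sum in (\ref{Sig}) is geometric and increasing,
so it is $O(2^{Jd/2})$. The term containing $\bar a$ is of smaller order. Take
$2^J\asymp n^{2/(4s+d)}$. Then $2^{-2Js}$ and $\Sigma/n$ are both $O(\rho_n^2)$.

\emph{Case 2: $s\kappa>d_*$.} Then $d=s\kappa$. Choose $s'$ with
$d_*/\kappa<s'<s$. The sum is geometric and decreasing, so
$\Sigma\le C\sqrt{\bar a}\,2^{Jd/2}$. Take
$2^J\asymp(n/\sqrt{\log\log n})^{2/(4s+d)}$. Both terms are $O(\ell_n^2\rho_n^2)$.

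\emph{Case 3: $s\kappa=d_*<p$.} Take $s'=s$ and $2^J\asymp n^{2/(4s+d)}$. The
squared distance is $O(J^2\rho_n^2)$, and $\Sigma/n=O(J\rho_n^2)$.

\emph{Case 4: all other values.} Then $d_*\ge p$ and $d=\max(p,s\kappa)$. Use the
single space of Lemma~\ref{comp}(a). It has dimension $O(2^{Jd})$ and cost
$O(\log J)$, so $\Sigma\le C\sqrt{\bar a}\,2^{Jd/2}$. Choose $J$ as in Case~2.

(ii) Only Cases 2 and 4 need an argument. Take $2^J\asymp n^{2/(4s+d)}$. The term
$\log(J+1)$ in the costs comes only from writing the level $k_j$ in Case~2, or the
level $k$ in Case~4. When $(q,s,r)$ is known, $k_0$ in Case~2 and $k$ in Case~4 are
known integers. Add two types of string, which describe spaces $\mathcal A$ and
$\mathcal B$ with the level written as a difference from this known integer.
Inequality (\ref{kraft}), Lemmas \ref{mom} and \ref{oracle}, and
Theorem~\ref{thm1} are unaffected. Since $|k_j-k_0|\le C(j+1)\le CR_j$, we may now
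replace $\bar a$ by $a_n$. The right side of (\ref{orc}) becomes
$O(\lambda^2\sqrt{a_n}\,\rho_n^2)$. Choose $a_n\le\ell_n'$ for large $n$. Then
(\ref{orc}) holds eventually on $\mathcal M(\ell_n'\rho_n)$, for every fixed
$\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Fix $\gamma_0\in\Gamma$ and the design density $\pi$. For a function
$|\Delta|\le1$, define $P_\Delta$ by
\[
Y=g_{\gamma_0}(X)+U,\qquad P_\Delta(U=\pm1\mid X=x)=\{1\pm\Delta(x)\}/2 .
\]
Conditions 1) and 2) hold, $m=g_{\gamma_0}+\Delta$, and $P_0$ is a null
distribution. Draw $\Delta$ as in Lemma~\ref{prior}, with $\eta^2$ in place of
$\eta$ and with resulting constant $c_2$. Let $\bar P$ be the mixture of the laws
$P_\Delta^n$. The likelihood ratio of $P_\Delta^n$ to $P_0^n$ is
$\prod_i\{1+U_i\Delta(X_i)\}$. Therefore
\begin{equation}\label{chi}
E_0\Bigl(\frac{d\bar P}{dP_0^n}\Bigr)^2
=E\Bigl(1+\int_\I\Delta\Delta'\pi\Bigr)^n
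\le E\exp\Bigl(n\int_\I\Delta\Delta'\pi\Bigr)\le1+\eta^2 .
\end{equation}
Hence $\bar P(\mathrm{reject})\le P_0(\mathrm{reject})+\eta$ for every test.

It remains to show that $\rho(g_{\gamma_0}+\Delta)\ge c\rho_n'$ with prior
probability tending to one, where $c=c_2/(8A^2)$. By Condition~3), the functions
$\Delta$ for which this fails are covered, for large $n$, by at most $n^C$ balls
of $L^2(\I)$ with radius $2c\rho_n'$. If $\Delta$ and $\Delta'$ lie in the same
ball, then
\[
\int_\I\Delta\Delta'\pi\ge\|\Delta\|^2/A-4Ac\rho_n'\|\Delta\|
\ge(c_2\rho_n')^2/(2A).
\]
By the last inequality in (\ref{chi}), the squared prior probability of each ball
is at most $(1+\eta^2)\exp\{-n(c_2\rho_n')^2/(2A)\}$. Since $n(\rho_n')^2$ exceeds
a positive power of $n$, the total probability of the balls tends to zero. Thus
\[
\{1-o(1)\}\inf_{P\in\mathcal M(c\rho_n')}P(\mathrm{reject})
\le\bar P(\mathrm{reject})\le\alpha+\eta+o(1).\qedhere
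\]
\end{proof}

\begin{remark}\label{gauss}
With independent $N(0,1)$ errors, the second moment in (\ref{chi}) is
$E(\int_\I e^{\Delta\Delta'}\pi)^n$. This is at most
$(1+\eta^2)\exp(Cn\rho_n^4)$. If $d<4s$, then $n\rho_n^4\to0$ and the same
conclusion follows.
\end{remark}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching
for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.

Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model
selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 285--314.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses
by model selection. \emph{Ann. Statist.} 31, 225--251.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation.
\emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

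Cand\`es, E. J., Charlton, P. R. and Helgason, H. (2008). Detecting highly
oscillatory signals by chirplet path pursuit. \emph{Appl. Comput. Harmon. Anal.}
24, 14--40.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional
cross-sectional tests. \emph{Econometrica} 83, 1497--1541.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric
specification testing in regression models. \emph{Econometric Theory} 18,
1139--1171.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index
models: a dimension reduction model-adaptive approach. \emph{J. R. Stat. Soc. B}
78, 1013--1035.

Guo, X. and Zhu, L. (2014). Model checking for generalized linear models: a
dimension-reduction model-adaptive approach. arXiv:1405.2134.

H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric
regression fits. \emph{Ann. Statist.} 21, 1926--1947.

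Helgason, H. (2008). \emph{Nonparametric Detection and Estimation of Highly
Oscillatory Signals}. Ph.D. thesis, California Institute of Technology.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a
parametric mean-regression model against a nonparametric alternative.
\emph{Econometrica} 69, 599--631.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit
Testing under Gaussian Models}. Springer.

Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020).
Goodness-of-fit testing in high dimensional generalized linear models.
\emph{J. R. Stat. Soc. B} 82, 773--795.

Janson, S. (2004). Large deviations for sums of partly dependent random variables.
\emph{Random Structures Algorithms} 24, 234--248.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric
estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.

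Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross
U-statistics. \emph{Bernoulli} 30, 683--711.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2),
3--86.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in
nonparametric testing. \emph{J. Econometrics} 143, 103--122.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear
sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.}
41, 221--249.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under
heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 1145--1190.

Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression
specification testing. arXiv:2611.41238.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks
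with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets.
\emph{Ann. Statist.} 24, 2477--2498.

Takeishi, S. (2026). Gradient descent updates for a projection-based test of
regression specification. arXiv:2612.40192.

Tan, F. and Zhu, L. (2019). Adaptive-to-model checking for regressions with
diverging number of predictors. \emph{Ann. Statist.} 47, 1960--1994.

Tan, F., Zhu, X. and Zhu, L. (2018). A projection-based adaptive-to-model test for
regressions. \emph{Statist. Sinica} 28, 157--188.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric
estimation techniques. \emph{J. Econometrics} 75, 263--289.
\endgroup
\end{document}
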